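# Colocating recurring tasks with side effects: hardness for few sizes and types in the high-multiplicity encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A data center runs many copies of a few classes of tasks, so its workload can be written as a short list of binary multiplicities. In this high-multiplicity encoding, bin packing is polynomial for every fixed number $d$ of classes, also when the cost of a bin is a convex function of its content. We show that this theory does not extend to the side-effects model of Pascual and Rzadca, in which colocated tasks slow each other down according to their sizes and types. All our results are for this encoding.

If machines have a capacity, minimizing the total cost is NP-hard already for a single type and two sizes. For three types, with one size each and a single nonzero coefficient, it is NP-hard to approximate within $2^{|I|^{1-\varepsilon}}$, where $|I|$ is the input length. It is NP-hard even for one fixed matrix of coefficients and tasks of sizes 1 and 2. Without a capacity, the problem is NP-hard for three types of unit size. On the positive side, for fixed $d$ a polynomial time algorithm reaches the optimal cost of $m$ machines by using $m+d$ machines. With a capacity, fewer than $\lfloor d/3\rfloor$ spare machines leave the problem inapproximable.

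*Keywords:* Scheduling, Colocation, High multiplicity, Bin packing, Inapproximability

## 1. Introduction

The workload of a data center is large but repetitive. A service is deployed as many identical replicas, and users choose from a short catalog of sizes. A resource manager should therefore be able to reason about numbers of tasks, and its running time should depend on the number of digits of these numbers.

Scheduling theory has largely met this expectation. Packing tasks of two sizes into machines of a given capacity takes time polynomial in the *logarithms* of the multiplicities [McCormick et al., 2001]. The same holds for any fixed number of sizes [Goemans and Rothvoss, 2020], and even when machines have convex costs [Jansen et al., 2026].

Colocated tasks, however, compete for caches, memory bandwidth and disks. [Pascual and Rzadca, 2018] describe this competition by giving each task a size and a type, and each pair of types a coefficient. They propose a small number of types as the way to keep the model tractable. For $d$ pairs (type, size), their algorithm DynSize allocates $n$ tasks to $m$ machines optimally in time $O(mn^{2d})$. This is exponential in the number of digits of $n$ and $m$.

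There are good reasons to expect a much faster algorithm. The cost of a machine is a quadratic form in $d$ variables, and integer quadratic programming in fixed dimension is polynomial even without convexity [Ari and Hildebrand, 2026]. Thus a fixed number of machines with side effects is tractable, and so is any number of machines without side effects.

We show that the combination is intractable, already in the smallest nontrivial case. Take tasks of *two sizes*, identical machines with a capacity, and let each task pay the load of its machine. With binary multiplicities, minimizing the total payment is NP-hard. The instance consists of only six integers. Our reduction stores a whole subset sum instance in a continued fraction, whose terms determine the cheap ways to fill a machine.

Section 2 defines the problems and the encoding, which all our results assume. Section 3 gives the continued fraction construction. Section 4 applies it to a single type. Section 5 proves that three types are NP-hard without a capacity and exponentially inapproximable with one. It also shows that $\Theta(d)$ spare machines are necessary and sufficient to remove this inapproximability. Section 6 uses a different reduction to show that, with a capacity, hardness needs neither large sizes nor large coefficients. Earlier work is reviewed in Section 7, and Section 8 concludes.

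## 2. Theory: colocation of recurring tasks

We recall the model of [Pascual and Rzadca, 2018]. Tasks are allocated to $m$ identical machines. Each task has a type and a positive integer size. A task of type $t$ and size $p$ adds $p\,\alpha_{t,t'}$ to the cost of every task of type $t'$ on its machine, itself included. The coefficients $\alpha_{t,t'}$ belong to $\mathbb N=\{0,1,\dots\}$. Partition with Side Effects (PSE) asks for an allocation of minimum total cost.

A *class* consists of the tasks with a given type and size. There are $d$ classes, and class $k$ has type $t_k$, size $p_k$ and multiplicity $n_k$. Let $\mathbf n=(n_1,\dots,n_d)$. The *configuration* of a machine is the vector $v\in\mathbb N^d$ counting its tasks. Its *load* is $p\cdot v$, and the total cost of its tasks is

$$Q(v)=v^{\top}Av,\qquad A_{kl}=p_k\,\alpha_{t_k,t_l}\ge 0. \tag{1}$$

We study two problems.

- **HM-PSE:** minimize $\sum_{i=1}^m Q(v^i)$ subject to $\sum_{i=1}^m v^i=\mathbf n$ and $v^i\in\mathbb N^d$.
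- **HM-CapPSE:** the same problem, with a capacity $b$ and the constraints $p\cdot v^i\le b$.

HM stands for high multiplicity: all numbers, including $m$ and the $n_k$, are written in binary. An allocation is written as a list of distinct configurations, each with its number of machines. We denote by $|I|$ the length of an instance and by OPT its optimal cost. The decision versions ask whether some allocation has cost at most a given budget.

Both decision versions are in NP. Indeed, a nonnegative integer combination of vectors of $\mathbb Z^k$ with entries of absolute value at most $\Delta$ is also such a combination of at most $2k\log_2(4k\Delta)$ of them [Eisenbrand and Shmonin, 2006]. Applied to the vectors $(v,1,Q(v))$, this gives a certificate of polynomial length.

We will use the following identity. If $m$ numbers $L_i$ sum to $mb$, then

$$\sum_i L_i^2=mb^2+\sum_i(L_i-b)^2. \tag{2}$$

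## 3. Complexity: splitting a point of the plane

We start from Unbounded Subset Sum, which is NP-complete [Lueker, 1975]. Given positive integers $c_1,\dots,c_N$ and $\tau$, it asks whether some $w\in\mathbb N^N$ satisfies $\sum_i c_iw_i=\tau$. We may assume that $N\ge1$ and that $c_i\le\tau$ for all $i$.

Let $\rho\ge1$ be an integer, which will be the gap of the reduction. Put

$$h=(N+2)\tau,\qquad M=2\rho\tau h,\qquad a_i=2+Mc_i\quad(1\le i\le N).$$

We define points $u_i=(x_i,y_i)$ for $0\le i\le N+1$, called *corners*, by

$$x_0=0,\quad x_1=1,\qquad y_{N+1}=0,\quad y_N=1,\qquad u_{i-1}+u_{i+1}=a_iu_i\quad(1\le i\le N). \tag{3}$$

The $x_i$ are computed forwards and the $y_i$ backwards. Since $a_i\ge2$, the $x_i$ strictly increase and the $y_i$ strictly decrease. By (3), the determinant

$$D=x_{i+1}y_i-x_iy_{i+1} \tag{4}$$

is the same for all $0\le i\le N$. Taking $i=0$ and $i=N$ gives $D=y_0=x_{N+1}$. Thus all corners lie in $[0,D]^2$.

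Put $g=D-y_1$ and $q=MD$, so that $0<g<D$. Let

$$\Gamma=\{(x,y)\in\mathbb N^2:\ gx+y\equiv D \pmod q\},$$

$$(X,Y)=\tau\sum_{i=0}^{N+1}u_i,\qquad m=h+M\tau,\qquad K=2\tau D.$$

We have $X,Y\le hD$ and $2h\le m\le 2M\tau$. Moreover, $a_i\le 2M\tau$ and $D\le\prod_i a_i$. All these numbers therefore have $O(N\log M)$ bits, and they can be computed in polynomial time.

The *cost* of a point $(x,y)$ is $xy$. The first lemma states that, below $(X,Y)$, the corners are the only cheap points of $\Gamma$.

**Lemma 3.1.** *The following properties hold.*

*(a) Every corner belongs to $\Gamma$, and $gX+Y\equiv mD\pmod q$.*

*(b) Every corner has cost at most $D/M$.*

*(c) Every point $v\in\Gamma$ with $v\le(X,Y)$ which is not a corner has cost greater than $\rho K$.*

*Proof.* (a) Consider the linear function $\phi(x,y)=(gx+y)/D$. A point $v\in\mathbb N^2$ belongs to $\Gamma$ if and only if $\phi(v)$ is an integer congruent to 1 modulo $M$. We have $\phi(u_0)=\phi(u_1)=1$. Since $a_i\equiv2\pmod M$, Equation (3) gives $\phi(u_i)\equiv1\pmod M$ for all $i$. Hence $\phi(X,Y)\equiv h\equiv m\pmod M$.

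(b) The corners $u_0$ and $u_{N+1}$ have cost 0. For $1\le i\le N$, Equations (3) and (4) give $D=a_ix_iy_i-x_{i-1}y_i-x_iy_{i+1}$. By monotonicity,

$$(a_i-2)\,x_iy_i\ \le\ D\ \le\ a_i\,x_iy_i. \tag{5}$$

The claim follows from $a_i-2\ge M$.

(c) Let $v=(x,y)$. Then $v=xu_1+(\phi(v)-x)u_0$, so $v$ belongs to the lattice generated by $u_0$ and $u_1$. By (3), any two consecutive corners form a basis of this lattice. The cones spanned by consecutive corners cover the nonnegative quadrant. Therefore $v=\beta u_i+\gamma u_{i+1}$ for some $i$ and some $\beta,\gamma\in\mathbb N$. Applying $\phi$ gives $\beta+\gamma\equiv1\pmod M$. As $v$ is not a corner, $\beta+\gamma\ge M+1$.

If $\beta,\gamma\ge1$, then $\beta\gamma\ge M$, and by (4) we have $xy\ge\beta\gamma\,x_{i+1}y_i\ge MD$.

Otherwise $v=ku_j$ with $k>M$. The index $j$ is neither $0$ nor $N+1$, because $kD>hD\ge\max(X,Y)$. By (5), $xy\ge M^2D/a_j\ge MD/(2\tau)$.

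In both cases $xy\ge MD/(2\tau)=\rho hD>\rho K$. □

A *splitting* is a sequence of exactly $m$ points of $\Gamma$ whose sum is $(X,Y)$. Its cost is the sum of the costs of its points. By definition, $(X,Y)$ is a sum of $h$ corners. Replacing $u_{i-1}$ and $u_{i+1}$ by $a_i$ copies of $u_i$ preserves the sum and adds $Mc_i$ points. Reaching exactly $m$ points thus amounts to solving the subset sum instance.

**Lemma 3.2.** *If the subset sum instance has a solution, then some splitting uses only corners and has cost at most $K$. Otherwise, every splitting has cost greater than $\rho K$.*

*Proof.* For $w\in\mathbb Z^N$, put $w_0=w_{N+1}=0$ and define

$$\lambda_0=\tau-w_1,\qquad \lambda_{N+1}=\tau-w_N,\qquad \lambda_i=\tau+a_iw_i-w_{i-1}-w_{i+1}\quad(1\le i\le N). \tag{6}$$

By (3) and the definition of $a_i$,

$$\sum_i\lambda_iu_i=(X,Y),\qquad \sum_i\lambda_i=h+M\sum_i c_iw_i. \tag{7}$$

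Suppose that $w$ is a solution. Then $\sum_i w_i\le\tau$, so all $\lambda_i$ are nonnegative. By (7), taking $\lambda_i$ copies of each $u_i$ gives a splitting. By Lemma 3.1(b), its cost is at most $mD/M\le K$.

Conversely, suppose that a splitting has cost at most $\rho K$. By Lemma 3.1(c), it uses only corners. Let $\lambda_i$ be the number of copies of $u_i$.

We claim that $\lambda$ has the form (6). The integer vector $(\lambda_i-\tau)_i$ is a linear relation among the corners. Subtract from it integer multiples of the relations $a_iu_i-u_{i-1}-u_{i+1}=0$, for $i=1,\dots,N$ in this order, so as to cancel the coefficients of $u_0,\dots,u_{N-1}$. What remains is a relation between the independent vectors $u_N$ and $u_{N+1}$, so it is zero. The multipliers form the required vector $w\in\mathbb Z^N$.

Next, $w\ge0$. Otherwise, take $i$ for which $w_i$ is smallest, so that $w_i\le-1$. Then

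$$\lambda_i\le\tau+(a_i-2)w_i\le\tau-M<0,$$

which is impossible. Finally, $\sum_i\lambda_i=m$ and (7) give $\sum_i c_iw_i=\tau$. □

## 4. Special case: single type

In this section there is one type and $\alpha_{1,1}=1$, so the cost of a task is the load of its machine. If there is also a single size, it is optimal to spread the tasks as evenly as possible. Two sizes are therefore the smallest case that can be hard.

**Theorem 4.1.** *The decision version of* HM-CapPSE *is NP-complete for a single type with $\alpha_{1,1}=1$ and two sizes.*

*Proof.* We use the construction of Section 3 with $\rho=1$. *Short* tasks have size $s=q-g$ and *long* tasks have size $s+q$. Note that $D<s<q$. There are $m$ machines of capacity $b=2Ds+D$. The numbers of long and short tasks are

$$n_2=\frac{mD+sX-Y}{q},\qquad n_1=2mD-X-n_2.$$

By Lemma 3.1(a), $n_2$ is an integer. It is nonnegative because $Y\le mD$. Also $n_1\ge0$, because $n_2\le m+X$ and $2X\le2hD\le mD$.

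Consider a feasible allocation and a machine with $\nu$ tasks, $k$ of them long. Since $b<(2D+1)s$, we have $\nu\le2D$. Let $x=2D-\nu$, and let $y$ be the unused capacity of the machine. Then $x,y\ge0$ and

$$y=b-\nu s-kq=D+sx-qk. \tag{8}$$

Hence $gx+y=D+q(x-k)$, so $(x,y)\in\Gamma$. Over all machines, the values $x$ sum to $2mD-n_1-n_2=X$. The values $y$ sum to $mD+sX-qn_2=Y$. Thus the allocation defines a splitting.

The cost of the machine is $(2D-x)(b-y)$. The cost of the allocation is therefore the cost of its splitting plus the constant

$$C_0=2mDb-bX-2DY.$$

Conversely, every corner $(x,y)$ comes from a feasible configuration. Indeed, define $k$ by (8). It is an integer since $(x,y)\in\Gamma$, and it is nonnegative since $y\le D$. As $D,s<q$, we have $k\le x\le D\le2D-x$. A machine can thus hold $2D-x$ tasks of which $k$ are long, and its load is $b-y$. For a splitting into corners, summing (8) shows that these configurations use exactly $n_2$ long tasks and $n_1$ short tasks.

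By Lemma 3.2, an allocation of cost at most $C_0+K$ exists if and only if the subset sum instance has a solution. □

Pascual and Rzadca also consider a variant without a capacity, called PCSE. There, a task on a machine of load $L$ pays $f(L)$, where $f$ is increasing and strictly convex. Their hardness proofs for PCSE use an unbounded number of sizes.

**Corollary 4.1.** *In the high-multiplicity encoding,* PCSE *is NP-hard for a single type and two sizes, when $f(L)=L^2+A_1L+A_2\max(0,L-b)$ and the positive integers $A_1,A_2,b$ are part of the input.*

*Proof.* Take an instance from Theorem 4.1 with $n$ tasks, total size $W$ and budget $C$. Let $A_1=nW^2+1$ and $A_2=A_1(C+1)$. The terms $L^2$ contribute less than $A_1$ in total. Hence the cost under $f$ is less than $A_2$ if and only if no load exceeds $b$ and the linear cost is at most $C$. □

This does not contradict the algorithms for convex machine costs. A machine with $\nu$ tasks costs $\nu f(L)$, which need not be convex in its configuration.

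## 5. Several types

The hardness results of this section use one instance of HM-CapPSE, denoted by $I_\rho$. It has three types, with one size each, and $m$ machines. Its only nonzero coefficient is $\alpha_{2,1}=1$. The other data are

$$p=(g,1,q),\qquad b=D+q(gX+Y),\qquad \mathbf n=\Big(X,\ Y,\ \frac{mb-gX-Y}{q}\Big).$$

The third multiplicity is nonnegative, and it is an integer by Lemma 3.1(a).

**Lemma 5.1.** *If the subset sum instance has a solution, then $I_\rho$ has a feasible allocation of cost at most $K$. Otherwise, every feasible allocation has cost greater than $\rho K$.*

*Proof.* The total size is $mb$, so in a feasible allocation every configuration $(x,y,z)$ satisfies $gx+y+qz=b$. For $(x,y)\in\mathbb N^2$ with $(x,y)\le(X,Y)$, this equation has a solution $z\in\mathbb N$ exactly when $(x,y)\in\Gamma$. The cost of the configuration is $xy$. Thus feasible allocations correspond to splittings of the same cost, and Lemma 3.2 applies. □

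### 5.1. Machines without a capacity

We first treat the original model. The result shows that, unless P = NP, DynSize cannot be replaced by an algorithm polynomial in $|I|$, even for $d=3$.

**Theorem 5.1.** *The decision version of* HM-PSE *is NP-complete for three types and tasks of unit size, with the coefficients given in the input.*

*Proof.* Keep the multiplicities and the machines of $I_1$, and let $p$ still denote the vector $(g,1,q)$. Remove the capacity, give every task size 1, and set

$$\alpha'_{t,t'}=\alpha_{t,t'}+(K+1)\,p_tp_{t'}.$$

A configuration $v=(x,y,z)$ now costs $xy+(K+1)(p\cdot v)^2$. By (2), the new cost of an allocation is its old cost plus

$$(K+1)mb^2+(K+1)\sum_i(p\cdot v^i-b)^2.$$

It is at most $K+(K+1)mb^2$ if and only if the allocation is feasible for $I_1$ and has cost at most $K$ there. □

### 5.2. Inapproximability

For fixed $d$, a feasible allocation for HM-CapPSE can be found in polynomial time whenever one exists [Goemans and Rothvoss, 2020]. Nevertheless, its cost cannot be controlled, even with a few spare machines.

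**Theorem 5.2.** *Fix $d\ge3$ and $0<\varepsilon<1$. Unless P = NP, no polynomial time algorithm finds, for every feasible instance $I$ of* HM-CapPSE *with $m$ machines and at most $d$ classes, a feasible allocation on $m+\lfloor d/3\rfloor-1$ machines of cost at most $2^{|I|^{1-\varepsilon}}\mathrm{OPT}$. Here* OPT *refers to $m$ machines. For $d=3$ this holds even if $\alpha_{2,1}=1$ is the only nonzero coefficient.*

*Proof.* Let $k=\lfloor d/3\rfloor$. We form $I$ from $k$ copies of $I_\rho$ with disjoint sets of types. It has $km$ machines, where $m$ is as in Section 3. The coefficient between any two types from different copies is $\rho K+1$. For $d=3$, we have $I=I_\rho$.

If the subset sum instance has a solution, then $\mathrm{OPT}\le kK$. Conversely, consider a feasible allocation on $km+k-1$ machines of cost at most $\rho K$. No machine holds tasks from two copies. Hence some copy occupies at most $m$ machines. By Lemma 5.1, the subset sum instance has a solution.

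It remains to choose $\rho$. Let $\sigma$ be the length of the subset sum instance, let $r=\sigma^{\lceil2/\varepsilon\rceil}$, and let $\rho=2^r$. Then

$$|I|=O(N\log M)=O(\sigma r)=O(r^{1+\varepsilon/2}),$$

so $|I|^{1-\varepsilon}=o(r)$. For large $\sigma$ we get $k\,2^{|I|^{1-\varepsilon}}\le\rho$. The supposed algorithm, stopped at its time bound, would thus return a feasible allocation of cost at most $\rho K$ exactly when the subset sum instance has a solution. □

### 5.3. SpareRound: the optimal cost with $d$ spare machines

We now show that the number of spare machines in Theorem 5.2 has the right order. We use two known results, which are needed only in this subsection.

- **(R1)** In every fixed dimension, a rational quadratic polynomial, convex or not, can be minimized in polynomial time over the integer points of a polytope given by rational inequalities [Ari and Hildebrand, 2026].
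- **(R2)** Consider rational polytopes whose vertices have polynomially bounded length. Linear optimization and separation over them are polynomially equivalent. With either oracle, a rational point of the polytope can be written in polynomial time as a convex combination of affinely independent vertices [Grötschel et al., 1988, Theorems 6.4.9 and 6.5.11].

The algorithm, SpareRound, solves a configuration linear program in the style of [Gilmore and Gomory, 1961]. It then replaces each fractional machine by a partly filled one.

**Theorem 5.3.** *Fix $d$. Given a feasible instance of* HM-PSE *or* HM-CapPSE *with $d$ classes and $m$ machines,* SpareRound *finds in polynomial time a feasible allocation on at most $m+d$ machines of cost at most* OPT.

*Proof.* Let $\mathcal V$ be the set of configurations $v\le\mathbf n$ that respect the capacity, if there is one. Let

$$P=\operatorname{conv}\{(v,Q(v)):v\in\mathcal V\}\subset\mathbb R^{d+1}.$$

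By (R1), we can optimize linear functions over $P$. By (R2), we can then compute the smallest $\theta$ such that $(\mathbf n/m,\theta)\in P$. Averaging over the machines of an optimal allocation shows that $m\theta\le\mathrm{OPT}$.

Write this point as a convex combination of affinely independent vertices of $P$, with positive weights. There are at most $d+1$ of them, since otherwise the point would be interior and $\theta$ would not be smallest. We obtain at most $d+1$ configurations $v^j\in\mathcal V$ and weights $\lambda_j>0$ with

$$\sum_j\lambda_j=m,\qquad \sum_j\lambda_jv^j=\mathbf n,\qquad \sum_j\lambda_jQ(v^j)\le\mathrm{OPT}.$$

Give configuration $v^j$ to $\lfloor\lambda_j\rfloor$ machines, and let $\delta_j=\lambda_j-\lfloor\lambda_j\rfloor$. If all $\delta_j$ are zero, we are done. Otherwise we have used at most $m-1$ machines, and the remaining tasks form the integer vector $\mathbf r=\sum_j\delta_jv^j$.

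Consider the linear program

$$\min\Big\{\sum_j (v^j)^{\top}Az^j:\quad \sum_jz^j=\mathbf r,\quad 0\le z^j\le v^j\Big\}.$$

It separates by classes. For each class, filling the cheapest variables first gives an integer optimum. The point $z^j=\delta_jv^j$ is feasible, so the optimal value is at most $\sum_j\delta_jQ(v^j)$.

Give each vector $z^j$ of the integer optimum its own machine. The capacity is respected because $z^j\le v^j$. Since $A$ has nonnegative entries, $Q(z^j)\le(v^j)^{\top}Az^j$. The total cost is thus at most $\sum_j\lambda_jQ(v^j)$, and we use at most $(m-1)+(d+1)$ machines. □

Without a capacity, the spare machines can be removed at a small cost. The capacity is therefore essential in Theorem 5.2.

**Corollary 5.1.** *For fixed $d$ and $0<\varepsilon\le1$,* HM-PSE *has a polynomial time $(1+\varepsilon)$-approximation algorithm.*

*Proof.* Let $k=\lceil2d/\varepsilon\rceil$. If $m<(d+1)k$, the problem has a bounded number $md$ of variables, and (R1) solves it. Otherwise, run SpareRound. Some $\lambda_j$ is at least $k$, so at least $k\ge2d$ machines have configuration $v^j$. Merge $d$ disjoint pairs of them. This frees $d$ machines and increases the cost by $2d\,Q(v^j)\le\varepsilon k\,Q(v^j)\le\varepsilon\,\mathrm{OPT}$. □

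## 6. Extension: fixed sizes and coefficients

The reductions above use large sizes or large coefficients. In a data center these may be small and measured once, while the workload changes. We show that, with a capacity, this restriction does not help.

**Theorem 6.1.** *There are a constant $T$, sizes $p_1,\dots,p_T\in\{1,2\}$ and a $T\times T$ matrix $\alpha$ such that the decision version of* HM-CapPSE *is NP-complete when the coefficients are $\alpha$ and all tasks of type $t$ have size $p_t$. The input consists only of the multiplicities, the number of machines, the capacity and the budget.*

We reduce from Quadratic Congruence, which is NP-complete [Manders and Adleman, 1978]. Given $a,\beta,c$, it asks whether some integer $\xi$ with $0\le\xi\le c$ satisfies $\xi^2\equiv a\pmod\beta$. We may assume that $0\le a<\beta$ and $1\le c\le\beta$.

### 6.1. Computing a square with many machines

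Let $\Omega=16c^3+1$. Consider $4c$ vectors

$$v^i=(s_i,s'_i,y_i,y'_i,w_i,w'_i,z_i,z'_i)\in\mathbb N^8,$$

and denote their sum by $V=(S,S',Y,Y',W,W',Z,Z')$. The family is *admissible* if every $s_i+s'_i$ is odd and

$$V\le\bar V=(4c,\ 4c,\ 4c^2,\ 4c^2,\ 4c\Omega,\ 4c\Omega,\ 8c\beta,\ 8c\beta).$$

Define

$$\begin{aligned}
\Phi_i&=\Omega(s_i+s'_i-1)+(w_i+w'_i-\Omega)^2+(s_i+y_i+w_i)(s'_i+y'_i+w'_i),\\
\Psi_i&=(z_i+z'_i-2\beta)^2+z_iz'_i,\\
F&=\sum_i\big(\Phi_i+\Psi_i+(y_i+y'_i-c)^2\big)+(S-S')(Y-Y')+(4c^2-2a-Y-Y'-Z)^2.
\end{aligned}$$

The monomials of degree two in $F$ have coefficients that do not depend on $a,\beta,c$.

**Lemma 6.1.** *Some admissible family has $F\le0$ if and only if the Quadratic Congruence instance has a solution.*

*Proof.* Suppose that an admissible family has $F\le0$. The only term that can be negative is $(S-S')(Y-Y')$, and it is at least $-16c^3$. Hence $\Phi_i<\Omega$ for all $i$, which gives $s_i+s'_i=1$.

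The product in $\Phi_i$ is zero. Otherwise its factors are positive integers, so it is at least their sum minus one, and thus at least $w_i+w'_i$. With $k=w_i+w'_i-\Omega$, we would get $\Phi_i\ge k^2+k+\Omega\ge\Omega$.

Put $\sigma_i=s_i-s'_i\in\{-1,1\}$ and $L_i=y_i+y'_i$. Since the product is zero, $y_i-y'_i=\sigma_iL_i$. The sum of the $4c$ signs is even, and we write $\sum_i\sigma_i=2\xi$. Then

$$\sum_i(L_i-c)^2+(S-S')(Y-Y')=\sum_i(L_i-c+\sigma_i\xi)^2. \tag{9}$$

Indeed, the right side exceeds the left side by $-2c\xi\sum_i\sigma_i+4c\xi^2=0$.

By (9), $F$ is a sum of nonnegative terms, so all of them vanish. In particular $L_i=c-\sigma_i\xi\ge0$. If $\xi\ne0$, some $\sigma_i$ has the sign of $\xi$, so $|\xi|\le c$. Summing gives $Y+Y'=4c^2-2\xi^2$. The last square then gives $Z=2(\xi^2-a)$. Finally, $\Psi_i=0$ gives $z_i\in\{0,2\beta\}$. Hence $|\xi|$ is a solution.

Conversely, let $\xi^2=a+k\beta$ with $0\le\xi\le c$. Then $0\le k\le c$. In $2c+\xi$ vectors, set $(s_i,y_i,w_i)=(1,c-\xi,\Omega)$. In the others, set $(s'_i,y'_i,w'_i)=(1,c+\xi,\Omega)$. Set $z_i=2\beta$ in $k$ vectors and $z'_i=2\beta$ in the others. All remaining entries are zero. This family is admissible, and $F=0$ by (9). □

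### 6.2. Simulation on identical machines

We must now express $F$, which involves the totals $V$, as a sum of machine costs. We use an intermediate problem. Fix a set of types, a subset $O$ of *marked* types, a quadratic form $R$ with integer coefficients of any sign, and an integer $\kappa\ge0$.

An instance of $\mathrm{Odd}(R,O,\kappa)$ consists of multiplicities, a number $m>\kappa$ of machines, integer vectors $\ell^1,\dots,\ell^\kappa$ and a budget, all in binary. The number of marked tasks has the parity of $m$. An allocation is *valid* if every machine has an odd number of marked tasks. Its cost is

$$\sum_{i=1}^mR(v^i)+\sum_{j=1}^{\kappa}\ell^j\cdot v^j.$$

The question is whether some valid allocation meets the budget. We call the first $\kappa$ machines *special*.

**Lemma 6.2.** *For some fixed $R$ and $O$, the problem $\mathrm{Odd}(R,O,17)$ is NP-hard.*

*Proof.* Give each of the eight coordinates $t$ a twin $\tilde t$, with the same bound on its total. For an integer $\gamma>0$, let

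$$F_1=2F+\gamma\sum_i\sum_t(v^i_t-v^i_{\tilde t})^2.$$

Lemma 6.1 also holds for $F_1$. In these 16 coordinates, write

$$F_1=\sum_i(v^i)^{\top}Q_0v^i+V^{\top}GV+\ell\cdot V+\ell_0,$$

where the symmetric integer matrices $Q_0$ and $G$ do not depend on $a,\beta,c$. Let $E$ be the diagonal part of $Q_0$. We fix the constant $\gamma$ so that $H=E-G$ is positive definite.

*Tasks.* For each coordinate $t$ there is a *base* type with $\bar V_t$ tasks and a *link* type with $2U$ tasks, where $U=\sum_{t,t'}|H_{tt'}|\bar V_{t'}$. There are also 17 *pad* tasks. The pads and the base types $s,s'$ are marked. For base counts $v$ and link counts $r$, let

$$R(v,r)=v^{\top}Q_0v-2\,v\cdot r+r^{\top}H^{-1}r-\tfrac12\sum_t(H^{-1})_{tt}\,r_t^2.$$

Pads do not occur in $R$.

*Machines.* There are $4c$ ordinary machines, one *store* for each coordinate, and one *hub*. The stores and the hub are special. Both $m=4c+17$ and the number $8c+17$ of marked tasks are odd.

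Ordinary machines should hold only base tasks. Store $t$ should hold only base type $t$, link type $t$ and pads. The hub should hold only links and pads. We enforce these rules with a linear penalty for each misplaced task. Since the multiplicities are given, a linear term on all ordinary machines equals, up to a constant, the opposite term on all special machines. The penalties can therefore be included in the vectors $\ell^j$. We choose them last, of polynomial length and large enough that any misplaced task breaks the budget.

*Cost.* Suppose that no task is misplaced, and that the ordinary machines hold vectors $v^i$ with sum $V$. For some $\eta\in[-U,U]^{16}$, store $t$ holds $\bar V_t-V_t$ base tasks and $U-\eta_t$ links, and the hub holds $U+\eta_t$ links of type $t$. The sum of $R$ over the special machines is a polynomial in $(V,\eta)$. Its part of degree two is

$$V^{\top}EV-2\,V\cdot\eta+\eta^{\top}H^{-1}\eta=V^{\top}GV+(\eta-HV)^{\top}H^{-1}(\eta-HV).$$

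Linear terms on the stores let us set its part of degree one to $\ell\cdot V$. The total cost is then

$$C_1+F_1+(\eta-HV)^{\top}H^{-1}(\eta-HV)$$

for a number $C_1$ computable in polynomial time. We take $C_1$ as the budget.

A valid allocation within the budget gives an admissible family with $F_1\le0$. Conversely, given such a family, take $\eta=HV$, which is an integer vector in $[-U,U]^{16}$. Give one pad to each special machine that has an even number of marked tasks. By parity an even number of pads remains, and we put them on the hub. This allocation is valid and meets the budget.

Multiplying all costs by the constant $2\det H$ makes the data integral. □

**Lemma 6.3.** *For some fixed $R'$ and $O$, the problem $\mathrm{Odd}(R',O,0)$ is NP-hard.*

*Proof.* Take an instance from Lemma 6.2, with types $1,\dots,e$. Let $B\ge2\max_{j,t}|\ell^j_t|$ be a large integer. For each $1\le j\le17$, add unmarked types $(j,0),(j,1),\dots,(j,e)$. Type $(j,0)$ has $B$ tasks, and type $(j,t)$ has $B+\ell^j_t$ tasks for $t\ge1$. With $z_{j,t}$ denoting their counts on a machine, let

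$$R'(v,z)=R(v)+\sum_j\sum_{t\ge1}(z_{j,t}-z_{j,0})\,v_t+J(z),$$

$$J(z)=\sum_{j<j'}z_{j,0}z_{j',0}-\sum_j\sum_{t\ge1}z_{j,0}z_{j,t}.$$

No square $z_{j,t}^2$ occurs in $R'$. The total cost is thus affine in the distribution of any one new type. Treating these types in turn, we can gather each of them on a single machine without increasing the cost or affecting validity.

Call such a placement *proper* if, for each $j$, all types $(j,\cdot)$ share a machine, and these 17 machines are distinct. All proper placements give the same total of $J$. Every other such placement gives a total larger by at least $B^2/2$.

The total of the other terms is at most $C(B+1)$ in absolute value, where $C$ has polynomial length and does not depend on $B$. Choose $B$ with $B^2/2>2C(B+1)$. Then proper placements are better than all improper ones. In a proper placement, the middle term of $R'$ equals $\ell^j\cdot v$ on the machine holding the types $(j,\cdot)$. Up to renaming the machines and shifting the budget, we recover the original instance. □

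*Proof of Theorem 6.1.* Take an instance from Lemma 6.3. Give size 1 to the marked types and size 2 to the others. The total size $\Sigma$ has the parity of $m$. Let $b\ge\Sigma$ be odd, and add $(mb-\Sigma)/2$ tasks of a new *filler* type of size 2.

The total size is now $mb$, so in a feasible allocation every load equals $b$. Since $b$ is odd, every machine has an odd number of marked tasks. Conversely, every valid allocation is completed by fillers to a feasible one in exactly one way.

Choose a constant integer $\gamma$ for which all coefficients of

$$R'(v)+\gamma(p\cdot v)^2=\sum_{t\le t'}r_{t,t'}\,v_tv_{t'}$$

are nonnegative, where $R'$ ignores the fillers. Let $\alpha_{t,t'}=2r_{t,t'}/p_t$ for $t\le t'$, and let $\alpha_{t,t'}=0$ otherwise. This matrix has entries in $\mathbb N$ and does not depend on the instance. By (1), a feasible allocation costs $2\sum_iR'(v^i)+2\gamma mb^2$. Adjusting the budget completes the reduction. □

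A fixed matrix is also hard without a capacity, provided that the sizes may be large.

**Corollary 6.1.** *There is a fixed matrix of coefficients for which the decision version of* HM-PSE*, with one size per type given in the input, is NP-complete.*

*Proof.* Take an instance built in the proof of Theorem 6.1, with sizes $p$, machine cost $Q$ and total size $mb$. The following form contains no squares:

$$Q(v)-(p\cdot v)\sum_t\alpha_{t,t}v_t=\sum_{t<t'}f_{t,t'}\,v_tv_{t'}.$$

Let $\theta$ be the antisymmetric matrix with $\theta_{t,t'}=f_{t,t'}/(t-t')$ for $t<t'$. Put $\alpha'_{t,t'}=T!\,(\gamma p_tp_{t'}+\theta_{t,t'})$, where the positive integer constant $\gamma$ makes all entries nonnegative. Give type $t$ the size $\Lambda+t$, for a large integer $\Lambda$.

By antisymmetry, $\sum_{t,t'}(\Lambda+t)\theta_{t,t'}v_tv_{t'}=\sum_{t<t'}f_{t,t'}v_tv_{t'}$. The new machine cost, divided by $T!$, is therefore

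$$\gamma\Lambda(p\cdot v)^2+Q(v)+(p\cdot v)\,\mu(v),$$

where $\mu$ is a fixed linear form. If $p\cdot v^i=b$ for all $i$, the sum over the machines is the old cost plus $\gamma\Lambda mb^2+b\,\mu(\mathbf n)$. We shift the budget by this amount.

For any other allocation, (2) shows that the first term contributes at least $\gamma\Lambda$ more. The other terms do not depend on $\Lambda$. For a suitable $\Lambda$ of polynomial length, such an allocation breaks the budget. □

## 7. Related work

**The side-effects model.** [Pascual and Rzadca, 2018] prove that PSE is strongly NP-hard when the number of types is unbounded. They also prove that PCSE is hard with an unbounded number of sizes. [Pascual and Rzadca, 2016] give an approximation scheme for the maximum cost with a fixed number of types. Both papers list the tasks one by one. The first asks about the complexity of PSE with a fixed number of types in that encoding. This question differs from ours, since we also fix the number of sizes and write the multiplicities in binary.

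**High-multiplicity packing and scheduling.** [McCormick et al., 2001] solve bin packing with two sizes, and [Goemans and Rothvoss, 2020] with any fixed number of sizes. [Koana and Kumabe, 2026] obtain a fixed-parameter algorithm, and [Jansen et al., 2026] obtain one for convex costs. Theorem 4.1 shows that these results do not extend to nonconvex quadratic costs, already in dimension two.

For separable convex costs, [Knop et al., 2019] give an algorithm parameterized by the dimension, the number of constraints and the largest constraint coefficient. Theorem 6.1 excludes its analogue for side effects unless P = NP. [Koutecký and Zink, 2020] prove hardness with few job types, using an unbounded number of different machines. Our machines are identical, and our instances consist of a constant number of integers.

**Nonconvex quadratic optimization.** [Ari and Hildebrand, 2026] solve bounded integer quadratic programs in fixed dimension, which covers our problems when both $d$ and $m$ are fixed. [Gavenčiak et al., 2017] use indefinite quadratic programming to cut a graph with few vertex types into a bounded number of parts. [Chagas et al., 2026] give exact formulations for bin packing with pairwise costs between individually listed items.

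**Hardness with few numbers.** Recurrence (3) is that of a Hirzebruch–Jung continued fraction, and the resulting subdivision of a plane cone is classical [Fulton, 1993, Section 2.6]. The idea of storing a long hard instance in a continued fraction comes from [Nguyen and Pak, 2017], who use it for Presburger sentences with alternating quantifiers. In Section 3, a bilinear cost selects the corners and the number of summands carries the subset sum equation. Section 6 starts from the other classical source of hardness with few numbers, the theorem of [Manders and Adleman, 1978].

## 8. Discussion and conclusions

In the high-multiplicity encoding, a fixed number of classes makes packing polynomial, and it gives side effects without a capacity an approximation scheme. A capacity and side effects together behave very differently. Two sizes of one type are NP-hard, and three classes are exponentially inapproximable. A fixed catalog of types with sizes 1 and 2 is still NP-hard.

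These lower bounds rely on binary multiplicities, and they must: for fixed $d$, dynamic programming over configurations is polynomial in $n$ and $m$. They show that, unless P = NP, an exact resource manager cannot in general work in time polynomial in the short description of its workload.

Spare machines offer a way around this limit. With $d$ of them, however large the data center, the optimal cost can be reached in polynomial time for fixed $d$ and without exceeding any capacity.

We do not settle two questions. The first is the complexity of HM-PSE with two classes and no capacity. The second is the exact number of spare machines needed for HM-CapPSE, which lies between $\lfloor d/3\rfloor$ and $d$ unless P = NP.

## References

Ari, C., Hildebrand, R., 2026. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889.

Chagas, V. G., Locatelli, A., Miyazawa, F. K., Iori, M., 2026. The quadratic bin packing problem: Exact formulations and algorithm. arXiv:2604.03078.

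Eisenbrand, F., Shmonin, G., 2006. Carathéodory bounds for integer cones. Operations Research Letters 34 (5), 564–568.

Fulton, W., 1993. Introduction to Toric Varieties. Princeton University Press.

Gavenčiak, T., Knop, D., Koutecký, M., 2017. Integer programming in parameterized complexity: Three miniatures. arXiv:1711.02032.

Gilmore, P. C., Gomory, R. E., 1961. A linear programming approach to the cutting-stock problem. Operations Research 9 (6), 849–859.

Goemans, M. X., Rothvoss, T., 2020. Polynomiality for bin packing with a constant number of item types. Journal of the ACM 67 (6), Article 38.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

Jansen, K., Ohnesorge, F., Schumacher, B., 2026. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328.

Knop, D., Koutecký, M., Levin, A., Mnich, M., Onn, S., 2019. Multitype integer monoid optimization and applications. arXiv:1909.07326.

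Koana, T., Kumabe, S., 2026. High-multiplicity bin packing is FPT. arXiv:2609.16923.

Koutecký, M., Zink, J., 2020. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840.

Lueker, G. S., 1975. Two NP-complete problems in nonnegative integer programming. Report 178, Computer Science Laboratory, Princeton University.

Manders, K. L., Adleman, L., 1978. NP-complete decision problems for binary quadratics. Journal of Computer and System Sciences 16 (2), 168–184.

McCormick, S. T., Smallwood, S. R., Spieksma, F. C. R., 2001. A polynomial algorithm for multiprocessor scheduling with two job lengths. Mathematics of Operations Research 26 (1), 31–49.

Nguyen, D., Pak, I., 2017. Short Presburger arithmetic is hard. In: IEEE Symposium on Foundations of Computer Science (FOCS), Proc. pp. 37–48.

Pascual, F., Rzadca, K., 2016. Optimizing egalitarian performance in the side-effects model of colocation for data center resource management. arXiv:1610.07339.

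Pascual, F., Rzadca, K., 2018. Colocating tasks in data centers using a side-effects performance model. European Journal of Operational Research 268 (2), 450–462.
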